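\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\s}{\mathrm{s}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\sat}{\operatorname{sat}}

\title{Passivity of Heat Flows and Global Decentralized Regulation of Multi-Producer District Heating Systems with Actuated Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study district heating systems in which water flows are adjusted by temperature feedback to meet a heat dispatch. The network is free of heat losses and has symmetric supply and return layers of arbitrary meshed topology. Outlet temperatures are locally regulated and may differ between stations, with every producer hotter than every consumer. We show that, for mirrored flows with fixed directions, the steady-state map from water flows to heat flows is a bijection, and that it defines a shifted passive system whose storage function is a relative entropy of routes. If every fundamental loop has a pump, this yields a decentralized controller that drives the coupled hydraulic and thermal dynamics from every initial state to any dispatch with nonzero heat flows. The controllers share a gain, which is either small or slowly vanishing. The vanishing gain requires no knowledge of the network. Heat regulation on the loops cannot be omitted: if the loops are passive or held at constant flow, there are networks with two producers at arbitrarily close temperatures in which the same station controllers have arbitrarily many stable equilibria and stable oscillations, for all small constant gains.
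\end{abstract}

\section{Introduction}

A district heating (DH) system is operated to deliver heat, but its pumps move water. With one supply temperature and one return temperature, the two quantities are proportional. This fails when several producers feed a meshed network at different temperatures. The temperature that a consumer receives then depends on how the streams mix, and hence on flows throughout the network. The consumer responds to that temperature by changing its own flow. The hydraulic and thermal dynamics are therefore in feedback.

Each subsystem is well understood when the other is frozen. Decentralized hydraulic control is developed in \cite{DK} for one producer and in \cite{Strehle} for general networks. Capacity limits are treated in \cite{AR}, with constant temperature differences. Machado, Cucuzzella and Scherpen \cite{MCS} derive a thermo-hydraulic model of a meshed multi-producer system. They prove that its flow dynamics are shifted passive, and that its thermal dynamics are shifted passive at constant flows. Economic dispatch at constant flows is addressed in \cite{YL}.

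Less is known when temperatures act on flows. In \cite{MFCS}, flows are taken as inputs and decentralized controllers regulate station temperatures and storage volumes. The supply-layer temperatures are shown to stay bounded and above a threshold. Substation controllers that accept power set-points are proposed in \cite{Lick}. The stationary operation problem is nonconvex and is solved by branch-and-bound in \cite{PRSU}. We know of no result that guarantees convergence of the flows and mixed temperatures to a prescribed heat dispatch on general meshed networks with distinct supply temperatures.

\medskip\noindent\textbf{Contributions:} We give such a result for the lossless, symmetric network model of \cite{MCS}, with stations represented by their regulated outlet temperatures. The design principle is that \emph{every pump, including those on the distribution loops, should regulate heat flow, and all should do so at a common rate}.

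First, heat flows are global coordinates for the steady states with mirrored flows of given directions, and they have a shifted passivity property (Theorem~\ref{th:pass}). The dissipation rate is the gap between the coldest producer and the warmest consumer outlet. It does not depend on the topology or on the differences among the producers.

Second, with a pump on each chord as in \cite{MCS}, a decentralized controller achieves any dispatch with nonzero heat flows from every initial state (Theorem~\ref{th:main}). The analysis includes hydraulic inertia, unknown friction, thermal transport in both layers and flow reversals. The common gain must eventually be below a threshold that depends on the network. A slowly vanishing gain meets this condition on all networks (Corollary~\ref{co:univ}).

Third, we address the role of the loop pumps, a question raised in \cite[Remark~4]{MCS}. If they are removed, or used to keep the loop flows constant, the consumers' inlet temperatures can approximate any $C^1$ function of the consumers' flows with values between the two supply temperatures. The same station controllers can then be multistable and oscillate (Theorem~\ref{th:neg}).

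Several tools come from other fields. The decomposition into routes is the proportional sharing rule of \cite{Bialek}, and its entropy is used in traffic assignment \cite{Akamatsu}. The monotonicity argument is that of log-linear models and mass-action kinetics \cite{Birch,HJ}. Small and decreasing integral gains are classical \cite{LT,SP}. Evaluating Bernstein polynomials by random branching underlies Bernoulli factories \cite{KO}. The observation that links these tools to DH is that the two layers run one Markov chain in opposite time directions, so that water and heat are carried by the same routes.

\medskip\noindent\textbf{Notation:} Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm. The tail and head of an edge $e$ are $e^-$ and $e^+$. A statement holds \emph{eventually} if it holds for all sufficiently large $t$. The density and specific heat of water are set to one.

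\section{System Setup}

Since the supply layer ($\s$) and return layer ($\rr$) have the same topology, one directed graph $\mathcal G=(\mathcal N\cup\{0\},\mathcal E)$ describes both. Its subgraph on $\mathcal N$ is connected. A node $v\in\mathcal N$ is a pair of twin control volumes, with volumes $V_v^\s,V_v^\rr>0$ and temperatures $T_v^\s,T_v^\rr$. A pipe, which is an edge in \cite{MCS}, is counted here as a node of degree two, or as a chain of such nodes. This relabeling does not change the equations.

The edges at node $0$ are the \emph{stations}, which connect the two layers. Producers, forming the set $\mathcal E_{\rm pr}$, leave $0$, and consumers enter $0$. The supply flow along $e$ is $q_e^\s$, and the return flow against $e$ is $q^\rr_e$. They are equal at stations. Mass balance reads $Bq^\s=Bq^\rr=0$, where $B$ is the incidence matrix without the row of node $0$, with $+1$ at heads and $-1$ at tails.

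One producer is designated as \emph{balancing}. Its edge and a spanning tree of the subgraph on $\mathcal N$ form a spanning tree of $\mathcal G$. The set $\mathcal C$ of chords consists of the other stations and of the \emph{loop chords}, one for each independent distribution loop. Let $F$ be the fundamental loop matrix. The tree columns of $B$ form an invertible matrix, so there is a constant matrix $R$ with
\begin{equation}\label{eq:tree}
x=F^\top x_{\mathcal C}+RBx\qquad\text{for all }x\in\mathbb R^{\mathcal E}.
\end{equation}

\noindent\emph{Hydraulic model:} Let $q_\f$ stack the chord flows, with one entry for each station in $\mathcal C$ and two for each loop chord. It determines $q^\s$ and $q^\rr$ through \eqref{eq:tree}. With a pump for each entry, \cite[Theorem~1 and Lemma~1]{MCS} give
\begin{equation}\label{eq:hyd}
J\dot q_\f=-f(q_\f)+w+b .
\end{equation}
Here $J=J^\top$ is positive definite, $w$ collects the pump pressures, and $b$ is constant. We use only that the friction map $f$ is monotone and $C^1$, with $\|\nabla f(x)\|\le C(1+|x|)$. These properties hold for quadratic friction.

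\medskip\noindent\emph{Thermal model:} For $\ell\in\{\s,\rr\}$, let $\mathfrak T_v^\ell$ be the set of edges whose stream in layer $\ell$ currently enters $v$. Then
\begin{equation}\label{eq:th}
V_v^\ell\dot T_v^\ell=\sum_{e\in\mathfrak T_v^\ell}|q_e^\ell|\,(\hat T_e^\ell-T_v^\ell),
\end{equation}
where $\hat T_e^\ell$ is the temperature of the node from which the stream comes. For a stream that comes from node $0$, it is the outlet temperature $\vartheta_e^\ell(t)$ of the station.

\begin{assumption}\label{as:T}
(i) There are compact intervals $I^\s,I^\rr$, known to the controllers, with $\delta:=\min I^\s-\max I^\rr>0$. We put $\bar\delta:=\max I^\s-\min I^\rr$.
(ii) Each station has a temperature set-point $T_e^*$. It is interior to $I^\s$ for producers and interior to $I^\rr$ for consumers.
(iii) The outlet temperatures are continuous in time. For the balancing producer, $\vartheta_e^\rr\in I^\rr$ eventually.
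\end{assumption}

Each chord $c$ has a heat set-point $h_c^*$. This is the demand of a consumer, the scheduled output of a producer, or the heat to be carried by a loop chord. By \eqref{eq:tree}, the only extension of these values that balances heat at every node is $h^*=F^\top h^*_{\mathcal C}$. We call it the \emph{dispatch}.

\begin{assumption}\label{as:h}
The dispatch is positive at all stations and nonzero on all other edges. The latter are oriented so that $h^*>0$.
\end{assumption}

\begin{remark}
(i) Prescribed outlet temperatures are the usual boundary conditions \cite{KMS,PRSU}, and local controllers for them are given in \cite{MFCS}. Loads of fixed power, as in \cite{MCS}, are treated in Corollary~\ref{co:load}.
(ii) The last part of Assumption~\ref{as:T} matters only if the flow through the balancing producer reverses. The producer must then release cold water, for instance from the cold layer of its tank. We do not model the filling levels of tanks.
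(iii) If every edge of $\mathcal G$ lies on a cycle, the requirement of nonzero entries excludes only finitely many hyperplanes of set-points. The controllers need the orientation of their own chords only, and $h^*$ may contain directed cycles.
\end{remark}

\section{Passivity of the Heat Flows}

In this section the outlet temperatures equal their set-points and the flows are mirrored, $q^\s=q^\rr=q$, with $q$ in the cone
\[
\mathcal Q=\{q\in\ker B: q>0\}.
\]
Let $\bar T(q)$ be the steady state of \eqref{eq:th}. The net heat flow through $e$ is
\begin{equation}\label{eq:h}
h_e(q)=q_e\big(\bar T^\s_{e^-}(q)-\bar T^\rr_{e^+}(q)\big),
\end{equation}
where a temperature at node $0$ is read as $T_e^*$.

Let $Q_v$ be the total flow out of $v$, which equals the total flow into $v$. Define
\[
\pi_e=\begin{cases}q_e,&e\in\mathcal E_{\rm pr},\\ q_e/Q_{e^-},&\text{otherwise},\end{cases}
\qquad\lambda_e=\log\pi_e .
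\]
A \emph{route} $\gamma$ is a directed walk that starts with a producer, ends with a consumer, and does not visit $0$ in between. Let $n_\gamma\in\mathbb R^{\mathcal E}$ count its passages through each edge, and put $m_\gamma=\exp(n_\gamma^\top\lambda)$. Let $\Delta_\gamma$ be the set-point of its producer minus that of its consumer. Then
\[
\Delta_\gamma\ge\delta_0:=\min_{e\text{ producer}}T_e^*-\max_{e\text{ consumer}}T_e^*>\delta .
\]

\begin{lemma}\label{le:route}
For $q\in\mathcal Q$, the steady state $\bar T(q)$ is unique and smooth in $q$. Its supply (return) temperatures are convex combinations of the producers' (consumers') set-points. Moreover,
\begin{equation}\label{eq:route}
q=\sum_\gamma m_\gamma n_\gamma,\qquad h(q)=\sum_\gamma\Delta_\gamma m_\gamma n_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Consider two Markov chains, both stopped at $0$. The forward chain leaves $v$ through an outgoing edge $e$ with probability $q_e/Q_v$. The backward chain leaves $v$ through an incoming edge $e$ with probability $q_e/Q_v$. A connected graph with a positive circulation is strongly connected, so both chains stop almost surely.

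The steady-state equations of \eqref{eq:th} say that $\bar T^\s$ is harmonic for the backward chain and $\bar T^\rr$ for the forward chain. Hence $\bar T^\s_v$ is the expected set-point of the producer at which the backward chain from $v$ stops. Likewise, $\bar T^\rr_v$ is the expected set-point of the consumer at which the forward chain from $v$ stops. These linear equations are uniquely solvable, which also gives smoothness.

The weight $m_\gamma$ is the product of the flows on the edges of $\gamma$, divided by the product of $Q_v$ over its intermediate nodes. Mark one passage of $\gamma$ through $e$. Then $m_\gamma$ is the product of three factors: the probability that the backward chain from $e^-$ follows the part before the mark, the flow $q_e$, and the probability that the forward chain from $e^+$ follows the part after it. An empty part has probability one. Summing over all routes and marks gives $q_e$. Summing with the weights $\Delta_\gamma$ gives \eqref{eq:h}.
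\end{proof}

Since $Bn_\gamma=0$, the map $h$ sends $\mathcal Q$ into itself. Fix $\bar q\in\mathcal Q$, and denote the associated quantities by $\bar\pi,\bar\lambda,\bar m$. Our storage function is
\begin{equation}\label{eq:D}
D(q)=q^\top(\lambda-\bar\lambda)-\sum_{e\in\mathcal E_{\rm pr}}(q_e-\bar q_e)
=\sum_\gamma\Big(m_\gamma\log\frac{m_\gamma}{\bar m_\gamma}-m_\gamma+\bar m_\gamma\Big)\ge0 .
\end{equation}
The second expression follows from \eqref{eq:route} and $\log(m_\gamma/\bar m_\gamma)=n_\gamma^\top(\lambda-\bar\lambda)$. The same identities show that this series, and those below, converge absolutely.

\begin{theorem}\label{th:pass}
Let Assumption~\ref{as:T}.(i)--(ii) hold and let $\mathcal Q$ be nonempty. Then:
\begin{enumerate}[label=(\Roman*)]
\item The map $h:\mathcal Q\to\mathcal Q$ is a bijection.
\item The system $\dot q=-h(q)+u$ on $\mathcal Q$, with input $u\in\ker B$ and output $\lambda$, is strictly shifted passive. With $\bar u=h(\bar q)$,
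\begin{equation}\label{eq:pass}
\dot D\le-\delta_0D+(\lambda-\bar\lambda)^\top(u-\bar u).
\end{equation}
\item On each compact convex subset of $\mathcal Q$ containing $\bar q$, there are $c,C>0$ with $c|q-\bar q|^2\le D(q)\le C|q-\bar q|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m,\bar m>0$ we have $(m-\bar m)\log(m/\bar m)\ge m\log(m/\bar m)-m+\bar m\ge0$. Lemma~\ref{le:route} therefore gives
\begin{equation}\label{eq:mono}
(\lambda-\bar\lambda)^\top\big(h(q)-h(\bar q)\big)=\sum_\gamma\Delta_\gamma(m_\gamma-\bar m_\gamma)\log\frac{m_\gamma}{\bar m_\gamma}\ge\delta_0D(q).
\end{equation}
The $\pi_e$ on the edges leaving $v\in\mathcal N$ sum to one, so these edges contribute $Q_v\sum_e\dot\pi_e=0$ to $q^\top\dot\lambda$. A producer contributes $\dot q_e$. Thus $\dot D=(\lambda-\bar\lambda)^\top\dot q$, and (II) follows from \eqref{eq:mono}.

If $h(q)=h(\bar q)$, then \eqref{eq:mono} forces $m=\bar m$, and \eqref{eq:route} gives $q=\bar q$. For surjectivity, take $h^*\in\mathcal Q$. The set $\{q\in\ker B:h^*/\bar\delta\le q\le h^*/\delta\}$ is nonempty, compact and convex. Since $h_e(q)/q_e\in[\delta,\bar\delta]$, the continuous map $q\mapsto q+(h^*-h(q))/\bar\delta$ sends this set into itself. Brouwer's theorem gives a solution of $h(q)=h^*$, which proves (I).

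The upper bound in (III) holds because $D$ is smooth and has its minimum, zero, at $\bar q$. For the lower bound, put $a_e(q)=\bar q_e$ for producers and $a_e(q)=\bar\pi_eQ_{e^-}$ otherwise. On the compact set,
\[
D(q)=\sum_e\big(q_e\log(q_e/a_e)-q_e+a_e\big)\ge c\,|q-a(q)|^2 .
\]
The map $q\mapsto q-a(q)$ is affine on $\ker B$. Its only zero in the relatively open set $\mathcal Q$ is $\bar q$, because $q=a(q)$ implies $m=\bar m$. Its linear part is therefore injective, and $|q-a(q)|\ge c'|q-\bar q|$ for some $c'>0$.
\end{proof}

\begin{remark}
The mixing equations hide a convex structure. By \eqref{eq:route}, $h$ is formally the gradient of the convex function $\sum_\gamma\Delta_\gamma\exp(n_\gamma^\top\lambda)$ with respect to $\lambda$. By (I), heat can be scheduled as in a linear transport network, and each schedule in $\mathcal Q$ is realized by exactly one water flow in $\mathcal Q$.
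\end{remark}

\section{Decentralized Regulation}

Let $\sat^\ell$ be the projection onto $I^\ell$. Each chord $c$ generates a flow reference $\nu_c$ by
\begin{equation}\label{eq:ctrl}
\dot\nu_c=k_c(t)\big(h_c^{\rm ref}(t)-\Delta_c\nu_c\big),\qquad
\Delta_c=\sat^\s(T^\s_{c^-})-\sat^\rr(T^\rr_{c^+})\in[\delta,\bar\delta].
\end{equation}
A temperature at node $0$ is read as the station's outlet temperature. The gains $k_c>0$ and heat references $h_c^{\rm ref}$ are continuous. Let $\nu_\f$ list the flow references in the order of $q_\f$, so that both pumps of a loop chord receive the same value. The pumps use the PI controllers proposed in \cite{MCS},
\begin{equation}\label{eq:pi}
w=-K_{\rm P}(q_\f-\nu_\f)+z,\qquad\dot z=-K_{\rm I}(q_\f-\nu_\f),
\end{equation}
with arbitrary positive diagonal matrices $K_{\rm P},K_{\rm I}$. Each controller thus uses only the flows and two temperatures at its own location. For the analysis we extend the references to all edges by $\nu=F^\top\nu_{\mathcal C}$.

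We need two lemmas. The first concerns the tracking error $\chi=(\xi,\zeta)$, where $\xi=q_\f-\nu_\f$ and $\zeta=z+b-f(\nu_\f)$. Its proof is in Appendix~\ref{ap:hyd}.

\begin{lemma}\label{le:hyd}
For each compact set of references $\nu$, there are a $C^1$ function $W$ and constants $c_i>0$ such that, along \eqref{eq:hyd} and \eqref{eq:pi},
\[
c_1|\chi|^2\le W(\chi)\le c_2|\chi|^2,\qquad
\dot W\le-c_3\frac{|\chi|^2}{1+|\chi|}+c_4|\chi||\dot\nu| .
\]
If eventually $|\dot\nu|\le\sigma$, where $0<\sigma\le c_3/(4c_4)$, then eventually $|\chi|\le c_5\sigma$.
\end{lemma}

The second lemma shows that the saturated temperatures obey an energy balance. This allows arbitrary initial temperatures, including a cold start. Define
\[
\tilde h_e=q_e^\s\sat^\s(\hat T_e^\s)-q_e^\rr\sat^\rr(\hat T_e^\rr).
\]

\begin{lemma}\label{le:clip}
Suppose that, for $t\ge t_0$, every stream entering layer $\ell$ from node $0$ has its temperature in $I^\ell$. Then $B\tilde h=\dot E$ almost everywhere on $[t_0,\infty)$, for a locally absolutely continuous function $E$. Moreover, $\limsup_{t\to\infty}|E(t)|$ is bounded by a constant that depends only on the volumes and the intervals.
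\end{lemma}

\begin{proof}
Fix a layer and omit its superscript. For a function $\phi$, put
\[
N_v[\phi]=\sum_{e\in\mathfrak T_v}|q_e|\big(\phi(\hat T_e)-\phi(T_v)\big).
\]
By mass balance, this is the net inflow of $\phi(T)$ into $v$. In particular, $(B\tilde h)_v$ is the sum of $N_v[\sat]$ over the two layers.

Let $\phi_+(T)=\max\{T-\max I,0\}$ and $\phi_-(T)=\max\{\min I-T,0\}$. Convexity and \eqref{eq:th} give
\[
\mu_v^\pm:=N_v[\phi_\pm]-V_v\frac{d}{dt}\phi_\pm(T_v)\ge0\quad\text{almost everywhere}.
\]
The functions $\phi_\pm$ are nonnegative and vanish on the entering streams, so $\sum_vN_v[\phi_\pm]\le0$. Hence
\[
\int_{t_0}^\infty\sum_v\mu_v^\pm\,dt\le\sum_vV_v\,\phi_\pm(T_v(t_0))<\infty .
\]
Since $\sat=\mathrm{id}-\phi_++\phi_-$, the function $N_v[\sat]$ is the derivative of $V_v\sat(T_v)+\int_t^\infty(\mu_v^+-\mu_v^-)$. The integral tends to zero. Adding the two layers defines $E$.
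\end{proof}

Let $X=(q_\f,z,\nu_{\mathcal C},T)$ be the closed-loop state. Let $\bar q=h^{-1}(h^*)$, and let $\bar X$ be the state with
\[
q^\s=q^\rr=\nu=\bar q,\qquad T=\bar T(\bar q),\qquad z=f(\bar q_\f)-b .
\]
At $\bar X$, every edge carries its dispatched heat. The disturbance $\omega(t)$ collects the deviations $\vartheta^\s_e-T_e^*$ of the producers, $\vartheta^\rr_e-T_e^*$ of the consumers, and $h_c^{\rm ref}-h_c^*$ of the chords. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:T} and~\ref{as:h} hold. There are $\varepsilon,C^*>0$, independent of the initial state, with the following property. Suppose that $k(t)>0$ is $C^1$, that $\int_0^\infty k\,dt=\infty$, and that eventually
\begin{equation}\label{eq:gain}
k\le\varepsilon,\qquad|\dot k|\le\varepsilon k,\qquad|k_c-k|\le\varepsilon k\ \ (c\in\mathcal C),\qquad|\omega|\le\varepsilon .
\end{equation}
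Then, from every initial state, the solution of \eqref{eq:hyd}, \eqref{eq:th}, \eqref{eq:ctrl}, \eqref{eq:pi} exists on $[0,\infty)$, and:
\begin{enumerate}[label=(\Roman*)]
\item Eventually all flows have the directions of $h^*$.
\item $\limsup_{t\to\infty}|X-\bar X|\le C^*\limsup_{t\to\infty}|\omega|$. In particular, $X\to\bar X$ if $\omega\to0$.
\item If $\omega\equiv0$, then $|X(t)-\bar X|^2=O\big(\exp(-\delta\int_0^tk)\big)$. If the gains are also constant, $\bar X$ is globally asymptotically stable and locally exponentially stable.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ctrl}, $\nu$ and $\dot\nu$ are bounded on bounded time intervals. Lemma~\ref{le:hyd} then bounds the flows on such intervals, and \eqref{eq:th} is linear in $T$. So the solution exists for all time.

Below, $\varepsilon$ is decreased finitely many times. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$, on the gains $k$ and $k_c$, or on the initial state. All estimates hold eventually.

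We use the following comparison twice. Suppose that $\dot y=\kappa(t)\big(a-\Delta(t)y+p(t)\big)$ almost everywhere, with $\kappa>0$, $\int\kappa=\infty$, $a>0$, $\Delta\in[\delta,\bar\delta]$ and $|p|\le a/4$. Then eventually
\begin{equation}\label{eq:cmp}
\frac{2a}{3\bar\delta}\le y\le\frac{4a}{3\delta}.
\end{equation}
Indeed, outside this interval $y$ moves towards it with speed at least $\kappa a/12$.

\emph{Step 1: the chord flows become positive.} Apply \eqref{eq:cmp} to \eqref{eq:ctrl}. Each $\nu_c$ enters a fixed compact interval of positive numbers, and then $\dot\nu=O(\varepsilon)$. Lemma~\ref{le:hyd} gives $\chi=O(\varepsilon)$, so
\[
q^\s=\nu+O(\varepsilon),\qquad q^\rr=\nu+O(\varepsilon).
\]
All chord flows are thus positive, and only the balancing producer can have a reversed station flow. By Assumption~\ref{as:T} and $|\omega|\le\varepsilon$, Lemma~\ref{le:clip} applies.

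\emph{Step 2: all flows become positive.} On every edge,
\[
\tilde h_e=\tilde\Delta_e\nu_e+O(\varepsilon),\qquad
\tilde\Delta_e:=\sat^\s(\hat T_e^\s)-\sat^\rr(\hat T_e^\rr)\in[\delta,\bar\delta].
\]
On chords, $\tilde\Delta_c=\Delta_c$ by Step 1. Therefore $\dot\nu_{\mathcal C}=k\big(h^*_{\mathcal C}-\tilde h_{\mathcal C}+O(\varepsilon)\big)$. Multiply by $F^\top$ and use \eqref{eq:tree} and Lemma~\ref{le:clip} to obtain
\[
\dot\nu=k\big(h^*-\tilde h+R\dot E+O(\varepsilon)\big).
\]
Put $y=\nu-kRE$. Since $E=O(1)$ and $|\dot k|\le\varepsilon k$, we have $y=\nu+O(\varepsilon)$ and
\[
\dot y_e=k\big(h_e^*-\tilde\Delta_ey_e+O(\varepsilon)\big),\qquad e\in\mathcal E .
\]
Thus the tree edges, which have no controller, obey the same law as the chords. By \eqref{eq:cmp}, the vectors $\nu$, $q^\s$ and $q^\rr$ eventually lie in
\[
\mathcal K=\{q\in\ker B:\ h^*/(2\bar\delta)\le q\le2h^*/\delta\}\subset\mathcal Q .
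\]
This proves (I). Note that $\bar q$ is in the relative interior of $\mathcal K$.

\emph{Step 3: the saturations become inactive.} For positive flows, the right-hand side of \eqref{eq:th} is linear in the flows and linear in the node and outlet temperatures. Let $A$ be its coefficient matrix with respect to $T$. Mass balance gives
\[
x^\top Ax=-\frac12\sum_{\ell}\sum_{e}q_e^\ell\,(x^\ell_{e^-}-x^\ell_{e^+})^2\le-c|x|^2,\qquad x_0^\ell:=0,
\]
because $\mathcal G$ is connected and $q^\s,q^\rr\in\mathcal K$. Let $V$ be the diagonal matrix of volumes. The deviation $\tilde T=T-\bar T(\nu)$ satisfies $V\dot{\tilde T}=A\tilde T+O(|\chi|+|\omega|+|\dot\nu|)$. For the shifted ectropy $H=\frac12\tilde T^\top V\tilde T$, as used in \cite{MCS}, it follows that
\begin{equation}\label{eq:H}
\dot H\le-cH+C\big(|\chi|^2+|\omega|^2+|\dot\nu|^2\big).
\end{equation}
Hence $\tilde T=O(\varepsilon)$. By Lemma~\ref{le:route} and Assumption~\ref{as:T}.(ii), all measured temperatures then lie in their intervals.

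\emph{Step 4: convergence.} Now $\Delta_c\nu_c=h_c(\nu)+O(|\tilde T|+|\omega|)$. Since $h(\nu)\in\ker B$ and $h$ is Lipschitz on $\mathcal K$,
\begin{equation}\label{eq:slow}
\dot\nu=k\big(h^*-h(\nu)+g\big),\qquad g\in\ker B,\quad|g|\le C\big(\varepsilon|\nu-\bar q|+|\tilde T|+|\omega|\big).
\end{equation}
Write $D=D(\nu)$. On $\mathcal K$, Theorem~\ref{th:pass}.(III) gives $|\nu-\bar q|+|\lambda-\bar\lambda|\le C\sqrt D$.

Let $Y=H+\alpha_1W$. For a large fixed $\alpha_1$, Lemma~\ref{le:hyd} with $|\chi|\le1$ and \eqref{eq:H} give $\dot Y\le-cY+C(|\dot\nu|^2+|\omega|^2)$. By \eqref{eq:slow}, $|\dot\nu|^2\le Ck^2(D+Y+|\omega|^2)$. Put $\delta_1=(\delta+\delta_0)/2$. Apply \eqref{eq:pass} to \eqref{eq:slow} and use Young's inequality. For small $\varepsilon$ we obtain constants $c_0,C_0>0$ with
\begin{align}
\dot D&\le-k\delta_1D+C_0k\big(Y+|\omega|^2\big),\nonumber\\
\dot Y&\le-c_0Y+C_0\big(k^2D+|\omega|^2\big).\label{eq:Y}
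\end{align}
Take $\alpha_2=2C_0/c_0$ and $U=D+\alpha_2kY$. Then, for small $\varepsilon$,
\[
\dot U\le-k(\delta_1-\alpha_2C_0k^2)D-\alpha_2k\Big(\frac{c_0}2-\varepsilon\Big)Y+Ck|\omega|^2\le-k\delta U+Ck|\omega|^2 .
\]
Since $\int k=\infty$, we get $\limsup D\le C\limsup|\omega|^2$. By \eqref{eq:Y}, the same bound holds for $Y$. As $|X-\bar X|^2\le C(D+Y)$, claim (II) follows.

If $\omega\equiv0$, then $D=O(\exp(-\delta\int_0^tk))$. The same estimate for $Y$ follows from \eqref{eq:Y} and $\delta k\le c_0/2$. For constant gains, take $k$ constant and equal to one of them; halving $\varepsilon$ twice in the statement preserves the bounds \eqref{eq:gain} used above. The inequality $\dot U\le-k\delta U$ then holds in a neighborhood of $\bar X$, where $U$ is comparable to $|X-\bar X|^2$. This completes (III).
\end{proof}

\begin{corollary}\label{co:univ}
In any fixed time unit, let $k_c(t)=1/\log(t+t_c)$, with arbitrary offsets $t_c>1$. On every network satisfying Assumptions~\ref{as:T} and~\ref{as:h}, if $\omega\to0$, then $X\to\bar X$ from every initial state.
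\end{corollary}

\begin{proof}
With $k=1/\log(t+2)$, the conditions \eqref{eq:gain} hold eventually for every $\varepsilon>0$.
\end{proof}

In \cite{MCS,MFCS}, a consumer is a heat exchanger with outlet temperature $T_e$ and a constant load $P_e>0$:
\begin{equation}\label{eq:load}
V_e\dot T_e=|q_e|(T_e^{\rm in}-T_e)-P_e .
\end{equation}
Its return temperature must then be regulated through its flow, and $P_e$ is unknown.

\begin{corollary}\label{co:load}
Let the consumers obey \eqref{eq:load} and share one set-point $T^*_{\rm c}$. Let Assumptions~\ref{as:T} and~\ref{as:h} hold with $h_e^*=P_e$ at consumers. In \eqref{eq:ctrl}, replace every measured return temperature by $T_{\rm c}^*$, and let each consumer use
\[
h_e^{\rm ref}=\sigma_e-V_eT_e,\qquad\dot\sigma_e=|q_e|(T_e^{\rm in}-T_e)-h_e^{\rm ref}.
\]
Suppose that the other heat references and the producers' supply outlet temperatures converge to their set-points, and that the gains are as in Theorem~\ref{th:main}. Then $X\to\bar X$ and $T_e\to T_{\rm c}^*$ for every consumer, from every initial state.
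\end{corollary}

\begin{proof}
We have $\dot h_e^{\rm ref}=P_e-h_e^{\rm ref}$, so $h_e^{\rm ref}\to P_e$. The controller coincides with \eqref{eq:ctrl} for a fictitious return layer whose initial and outlet temperatures all equal $T^*_{\rm c}$. By Theorem~\ref{th:main}, the flows, controller states and supply temperatures converge. Equation \eqref{eq:load} then gives $T_e\to\bar T^\s_{e^-}-P_e/\bar q_e=T_{\rm c}^*$. The actual return layer converges to $T_{\rm c}^*$ by the estimate of Step 3.
\end{proof}

\begin{remark}
The exponent $\delta$ in (III) is the same for all networks, but the threshold $\varepsilon$ and the transient are not. A vanishing gain removes the need to know $\varepsilon$, at the price of a response that slows down over time.
\end{remark}

\section{Networks without Heat Regulation on the Loops}

We now keep \eqref{eq:ctrl} and \eqref{eq:pi} at the stations in $\mathcal C$, with $\omega\equiv0$, and consider two alternatives for the loops:
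\begin{enumerate}[label=(\alph*)]
\item The loop chords use \eqref{eq:pi} with constant flow references, as in \cite{MCS}.
\item The distribution network has no pumps.
\end{enumerate}
Each pipe has a pressure drop $K_e|q_e|q_e$ due to friction, with the same $K_e>0$ in both layers. Fix $T_{\rm l}<T_{\rm h}$ in the interior of $I^\s$ and $T_{\rm c}$ in the interior of $I^\rr$. The balancing producer supplies water at $T_{\rm h}$, and a second producer supplies a flow $s$ at $T_{\rm l}$. Consumers $0,\dots,n$ draw flows $d_0,\dots,d_n$ and return water at $T_{\rm c}$.

The next lemma, proved in Appendix~\ref{ap:univ}, shows that mixing alone can produce any dependence of inlet temperatures on flows within the range of the supply temperatures.

\begin{lemma}\label{le:univ}
Let $\Phi:[0,1]^n\to(T_{\rm l},T_{\rm h})^n$ be $C^1$, let $\mathcal X\subset(0,1)^n$ be a compact box, and let $\eta,L,\epsilon>0$. Write $d_j=1+\eta x_j$ for $1\le j\le n$. In each of the cases (a) and (b), there are a network and nominal flows $\bar d_0,\bar s$ such that, on the set
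\[
x\in\mathcal X,\qquad|d_0-\bar d_0|\le L,\qquad|s-\bar s|\le L,
\]
all steady flows are nonzero, the station flows are positive, and the steady inlet temperatures of consumers $1,\dots,n$ are $\epsilon$-close to $\Phi(x)$ in the $C^1$ norm.
\end{lemma}

\begin{theorem}\label{th:neg}
Let $m\ge1$. In each of the cases (a) and (b), there are a network with two producers and three consumers, and constant heat set-points for its stations, with the following property. For every sufficiently small constant common gain $k$, the closed loop has at least $m$ asymptotically stable equilibria and at least $m$ orbitally asymptotically stable nonconstant periodic solutions. This holds however small $T_{\rm h}-T_{\rm l}$ is.
\end{theorem}

\begin{proof}
Take $n=2$. Choose a smooth vector field $\Psi$ on $[0,1]^2$ with $m$ hyperbolic sinks and $m$ hyperbolic attracting cycles in the open square. It can be obtained by patching local models in disjoint discs. Put $\theta_{\rm h}=T_{\rm h}-T_{\rm c}$, $\theta_{\rm l}=T_{\rm l}-T_{\rm c}$, $\theta=(\theta_{\rm h}+\theta_{\rm l})/2$, and
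\[
\Phi_j(x)=T_{\rm c}+\frac{\theta-\eta\Psi_j(x)}{1+\eta x_j}.
\]
For small $\eta$, these values lie in $(T_{\rm l},T_{\rm h})$. In a network given by Lemma~\ref{le:univ}, assign the heat set-point $\theta$ to consumers $1$ and $2$, $\theta_{\rm l}\bar s$ to the second producer, and $\theta_{\rm h}(\bar d_0+2-\bar s)+\theta_{\rm l}\bar s-2\theta$ to consumer $0$.

Consider first the reduced system, in which flows and temperatures are at their steady values for the current references. Conservation of heat shows that consumer $0$ receives $\theta_{\rm h}(d_0+d_1+d_2-s)+\theta_{\rm l}s$ minus the heat drawn by the other two. Put $\tilde s=s-\bar s$ and $\tilde d=d_0-\bar d_0$. In the time $kt$, the reduced system is, up to an $O(\epsilon)$ error in $C^1$,
\[
x'=\Psi(x),\qquad\tilde s'=-\theta_{\rm l}\tilde s,\qquad
\tilde d'=-\theta_{\rm h}\tilde d+(\theta_{\rm h}-\theta_{\rm l})\tilde s-\eta\sum_{j=1}^2\big(\theta_{\rm h}x_j+\Psi_j(x)\big).
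\]
This triangular system does not depend on the network. Each sink and each cycle of $\Psi$ lifts to a hyperbolic sink or attracting cycle of it. Choose $\mathcal X$ and $L$ so that these orbits lie in the interior of the domain of Lemma~\ref{le:univ}. Then choose $\epsilon$ so small that they persist. The set-point of consumer $0$ is positive, since it equals the heat received at a sink.

Near the steady states the full system is smooth, because no flow vanishes and no saturation is active. For frozen references, its linearization is block triangular. The thermal block is Hurwitz by the identity in Step 3 above. The hydraulic block is
\[
J\dot\xi=-(\nabla f+SK_{\rm P}S^\top)\xi+S\zeta,\qquad\dot\zeta=-K_{\rm I}S^\top\xi,
\]
where $S$ selects the actuated chords and has full column rank. The matrix $\nabla f$ is positive definite because all flows are nonzero. The function $\xi^\top J\xi+\zeta^\top K_{\rm I}^{-1}\zeta$ and LaSalle's principle show that this block is Hurwitz too.

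We now use Fenichel's theorem \cite{Fen}. A compact manifold of equilibria of the fast dynamics, with Hurwitz linearization, persists for small $k$ as a locally invariant, exponentially attracting manifold. The slow vector field on it tends in $C^1$ to the reduced one as $k\to0$. The hyperbolic sinks and cycles therefore persist in the full system and are attracting.
\end{proof}

\begin{remark}
All $m$ equilibria meet the same heat set-points at the stations, so their existence does not depend on the form of the integral controller. The networks constructed are large and have widely different pipe parameters. They show that no guarantee for these station controllers can cover all networks, and they say nothing about how often such behavior occurs in practice.
\end{remark}

\section{Conclusions}

In a lossless DH system with symmetric layers and regulated outlet temperatures, the steady heat flows are monotone with respect to the logarithms of the producer flows and splitting ratios. With a pump on each chord, this gives global convergence to any dispatch with nonzero heat flows, using local measurements and a small or vanishing common gain. If the loops are passive or flow-regulated, the same station controllers need not converge.

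The following remain open: (i) an explicit bound on the admissible constant gain; (ii) heat losses, pump limits and the filling levels of tanks; (iii) loads of fixed power with different return set-points; and (iv) the smallest set of loops that must be actuated in a given network.

\appendix

\section{Proof of Lemma~\ref{le:hyd}}\label{ap:hyd}

With $g=f(\nu_\f+\xi)-f(\nu_\f)$, the error dynamics are
\[
J\dot\xi=-K_{\rm P}\xi-g+\zeta-J\dot\nu_\f,\qquad
\dot\zeta=-K_{\rm I}\xi-\nabla f(\nu_\f)\dot\nu_\f .
\]
We have $\xi^\top g\ge0$ and $|g|\le C(|\xi|+|\xi|^2)$. Let $\varphi(\zeta)=\zeta/\sqrt{1+|\zeta|^2}$. Then $|\varphi|\le\min\{1,|\zeta|\}$, $\|\nabla\varphi\|\le1$ and $|\varphi|^2\le\varphi^\top\zeta$. Put
\[
W=\tfrac12\xi^\top J\xi+\tfrac12\zeta^\top K_{\rm I}^{-1}\zeta-\alpha\,\xi^\top J\varphi(\zeta).
\]
For small $\alpha>0$, $W$ is comparable to $|\chi|^2$ and $|\nabla W|\le C|\chi|$. The terms of $\dot W$ that contain $\dot\nu$ are thus bounded by $c_4|\chi||\dot\nu|$. The remaining terms are at most
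\[
-\xi^\top K_{\rm P}\xi-\alpha\varphi^\top\zeta+\alpha C\big(|\varphi||\xi|+|\xi|^2\big)
\le-\tfrac12\xi^\top K_{\rm P}\xi-\tfrac\alpha2\varphi^\top\zeta
\le-c_3\frac{|\chi|^2}{1+|\chi|},
\]
by Young's inequality and for small $\alpha$. Finally, let $\varrho=4c_4\sigma/c_3\le1$. If $|\dot\nu|\le\sigma$ and $|\chi|\ge\varrho$, then $\dot W\le-c_4\sigma|\chi|$. Hence eventually $W\le c_2\varrho^2$. \qed

\section{Proof of Lemma~\ref{le:univ}}\label{ap:univ}

\emph{Decision trees.} Bernstein polynomials of a $C^1$ function converge to it in $C^1$ (see \cite{King} for $n=2$, the case used above; the proof is the same for all $n$). Choose $N$ so that
\[
\Phi^N(x)=\sum_{\iota\in\{0,\dots,N\}^n}\Phi(\iota/N)\prod_{j=1}^n\binom N{\iota_j}x_j^{\iota_j}(1-x_j)^{N-\iota_j}
\]
is $\epsilon/2$-close to $\Phi$. Then $\Phi_i^N(x)$ is the expected leaf value of a binary decision tree of depth $nN$. Each path from the root tests each variable $N$ times, and a test of $x_j$ takes its first branch with probability $x_j$. A leaf reached with $\iota_j$ first branches for each $j$ has the value $\Phi_i(\iota/N)$. Take an integer $M$ with $M\eta>1+\eta$, and $M$ copies of the decision tree for each $i$.

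\emph{The network.} We describe the supply layer by its junctions and pipes. The control volumes of the pipes do not affect steady temperatures. The producers are attached to junctions $O_{\rm h}$ and $O_{\rm l}$, and consumer $j$ to $Z_j$.

To each test assign a \emph{block}, which is a path $v_1,\dots,v_6$. For each $j\ge1$, form a path consisting of $O_{\rm h}$, a new junction $v_0$, all blocks that test $x_j$ in series, and $Z_j$. These $n$ paths and the pipes $O_{\rm h}\to Z_0$ and $O_{\rm l}\to Z_0$ form the spanning tree. Let $\beta$ be large. The loop chords and their flows are as follows.
\begin{itemize}
\item In each block, $v_1$ receives $\eta$ from the junction $v_2$ of the first child, and $v_3$ receives $\eta$ from that of the second child. If a child is a leaf, this flow comes instead through two chords from $O_{\rm h}$ and $O_{\rm l}$, in the proportion that gives the leaf value.
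\item The junction $v_2$ of each root for output $i$ sends $\eta$ to $Z_i$.
\item Each $v_5$ receives $2\beta$ from $O_{\rm h}$.
\item The junctions $v_0$, $v_4$ and $v_6$ send $\beta^2+\eta$, $\beta$ and $\beta+\eta$ to $Z_0$, respectively. The last $v_6$ of each path sends $\beta+M\eta-1$ instead.
\end{itemize}
Choose $\bar d_0$ and $\bar s$ so that both tree pipes into $Z_0$ carry $\beta^3$.

\emph{Case (a).} Hold the chords at these flows. By mass balance, $Z_j$ sends $M\eta-d_j>0$ to the last $v_6$ of its path, $O_{\rm h}$ sends $\beta^2+\eta x_j$ to $v_0$, and each block on this path carries
\[
\cdots\xleftarrow{\eta(1-x_j)}v_1\xrightarrow{\ \eta x_j\ }v_2\xleftarrow{\eta(1-x_j)}v_3\xrightarrow{\ \eta x_j\ }v_4\xleftarrow{\beta-\eta x_j}v_5\xrightarrow{\beta+\eta x_j}v_6 .
\]
For large $\beta$, all flows are positive in the indicated directions. The junctions $O_{\rm h}$ and $O_{\rm l}$ receive water only from their producers. The junctions $v_1$, $v_3$ and $Z_j$, $j\ge1$, receive it only through chords. Moreover,
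\[
T_{v_2}=x_jT_{v_1}+(1-x_j)T_{v_3}.
\]
Induction from the leaves shows that the temperature at $Z_i$ is exactly $\Phi_i^N(x)$.

\emph{Case (b).} Let $\bar q_e>0$ be the above flows at $x_j=1/2$, $d_0=\bar d_0$, $s=\bar s$. We assign pressures as follows. For a block at depth $l\in\{1,\dots,nN\}$, the root having depth one, give pressure $l+1/\beta$ to $v_1$ and $v_3$, and pressure $l$ to $v_2$, $v_4$ and the junction preceding $v_1$. Give pressure $nN+1$ to every $v_5$. For $j\ge1$, give pressure $1/\beta$ to $Z_j$ and $0$ to the junction preceding it. Give pressure $\beta$ to $O_{\rm h}$ and $O_{\rm l}$, and $-\beta^2$ to $Z_0$.

Every pipe then has a positive pressure drop $\bar p_e$ in the direction of its flow. With $K_e=\bar p_e/\bar q_e^2$, the flows $\bar q_e$ form a passive steady state. Inspection of the list above gives, as $\beta\to\infty$,
\[
\bar p_e/\bar q_e=O(1/\beta),\quad\bar q_e\ge\eta/2\quad\text{on tree pipes};\qquad
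\bar q_e/\bar p_e=O(1),\quad\bar p_e\ge1/2\quad\text{on chords}.
\]
On a tree pipe, a flow change $u$ changes the pressure drop by $K_e\big(|\bar q_e+u|(\bar q_e+u)-\bar q_e^2\big)$. This function tends to zero in $C^1$ on bounded sets. On a chord, a change $p$ of the pressure drop changes the flow by $\bar q_e\big(\sqrt{1+p/\bar p_e}-1\big)$. This function vanishes at zero, and its derivative on $|p|\le1/4$ is bounded uniformly in $\beta$.

Let $y$ collect the changes of the chord flows. The changes of the tree flows are linear in $y$ and in the changes of the station flows. The pressure drop of each chord is a signed sum of drops on tree pipes. The coefficients in both relations do not depend on $\beta$. The steady-state equations thus take the form
\[
y=G_\beta(y,\,x,\,d_0-\bar d_0,\,s-\bar s),
\]
where $G_\beta\to0$ in $C^1$ on bounded sets. The contraction principle and the implicit function theorem give a solution $y$ that tends to zero in $C^1$ on the required domain. It is the only steady flow, because friction is strictly monotone, and the return layer carries its mirror image.

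Since $\mathcal X$ is compact in the open cube, all flow directions are preserved for large $\beta$. The temperatures at $Z_1,\dots,Z_n$ are then smooth functions of $(x,y)$ that do not depend on $\beta$ and equal $\Phi^N(x)$ at $y=0$. They therefore converge to $\Phi^N$ in $C^1$. \qed

\end{document}
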